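\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\arabic*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{On the Costs and Geodesic Spaces\\ with Unique Kantorovich Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

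\begin{document}
\maketitle

\begin{abstract}
\noindent
Kantorovich potentials solve the dual optimal transport problem. The standard criteria for their uniqueness on a connected support are sufficient conditions that rest on differentiating the cost. We give a necessary and sufficient condition for locally Lipschitz costs on arbitrary complete separable metric spaces. The potentials are unique for all compactly supported marginals with rectifiably connected source support if and only if the cost is \emph{corner-free}: along every Lipschitz curve, the times at which it has a convex corner toward some target form a null set. The same condition characterizes uniqueness, and Gaussian fluctuations of the empirical cost, in all non-degenerate compact problems with countably many such pieces.

For powers $d^p$, $p>1$, of a geodesic distance, we verify the condition under upper or lower curvature bounds and on finite-dimensional RCD spaces, and we show that it fails in the Engel group. A source concentrated on a connected open subset of its support nevertheless has unique potentials on every complete sub-Riemannian manifold. Finally, on \emph{every} compact geodesic space, a fully supported source has unique potentials if the fixed points of an optimal plan have zero $p$-dimensional Hausdorff measure. Finite measure is not enough.
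\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions by the least effort needed to rearrange one into the other \citep{villani,santambrogio}. One of its attractions is that it asks very little of the underlying spaces, so that it applies to distributions of trees, shapes or measures as readily as to distributions of vectors.

Let $(X,d)$ be a complete separable metric space, $Y$ a Polish space, and $c\colon X\times Y\to\RR_+$ a continuous cost. The transport cost between $\mu\in\PC(X)$ and $\nu\in\PC(Y)$ is
\begin{subequations}
\begin{equation}
 T_c(\mu,\nu)=\inf_{\pi}\int c\dif\pi,
\end{equation}
where $\pi$ runs through the couplings of $\mu$ and $\nu$. For compactly supported marginals,
\begin{equation}
 T_c(\mu,\nu)=\max_f\int f\dif\mu+\int f^c\dif\nu,
 \qquad f^c(y)=\inf_{x\in X}c(x,y)-f(x).
\end{equation}
\end{subequations}
The $c$-concave maximizers are the \emph{Kantorovich potentials}. They are called \emph{unique} if the difference of any two is $\mu$-almost surely constant. This property underlies the Gaussian limit laws of statistical optimal transport \citep{dbl,hkms} and the asymptotic theory of its entropic regularization \citep{bgn}.

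\citet{shm} separated the uniqueness problem into two parts. The potentials must be determined on each connected component of the support, and the components must be linked, which a non-degeneracy condition on the masses ensures. Their linking argument works in any Polish space, and they extended the interior regularity of potentials to geodesic spaces. Their results on a single component, however, require a smooth manifold and derivatives of the cost. Some assumption is needed, since uniqueness can fail for non-differentiable costs. This leaves two questions. What exactly must a cost satisfy? And which geodesic spaces have unique potentials?

We answer both questions for compact, rectifiably connected supports, and we show that much less is needed when the support is large. Throughout, we assume that $c$ is locally Lipschitz in the following sense.
\begin{itemize}
\item[(L)] For all compact $S\subset X$ and $K\subset Y$ there is $L<\infty$ such that $c(\cdot,y)$ is $L$-Lipschitz on $S$ for every $y\in K$.
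\end{itemize}

\begin{definition}[Corners]\label{def:corner}
A real function $\varphi$ has a \emph{corner} at an interior point $t$ of its interval of definition if there are $a\in\RR$ and $k,r>0$ such that
\begin{equation}\label{eq:corner}
 \varphi(s)\ge\varphi(t)+a(s-t)+k|s-t|\qquad\text{whenever }|s-t|\le r.
\end{equation}
The cost $c$ is \emph{corner-free} if, for every Lipschitz curve $\gamma\colon[0,1]\to X$, the set
\[
 \big\{t\in(0,1)\ \big|\ s\mapsto c(\gamma_s,y)\text{ has a corner at $t$ for some }y\in Y\big\}
\]
is Lebesgue null.
\end{definition}

For a fixed target $y$, corners occur only at a null set of times. The content of the definition is that $y$ may depend on $t$. Concave kinks, such as those of a Riemannian distance at the cut locus, do not count as corners.

We call a coupling $\pi$ \emph{degenerate} if there are relatively closed and open sets $A\subset\supp\mu$ and $B\subset\supp\nu$ with
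\begin{equation}\label{eq:degenerate}
 0<\mu(A)=\pi(A\times B)=\nu(B)<1.
\end{equation}
For finitely many components, this is the notion of \citet{shm}. No coupling is degenerate if one of the supports is connected.

\begin{theorem}[Characterization]\label{thm:main}
Let $c$ be continuous and satisfy \textup{(L)}. The following statements are equivalent.
\begin{enumerate}
\item The cost $c$ is corner-free.
\item The Kantorovich potentials are unique whenever $\supp\mu$ is the image of a Lipschitz curve and $\supp\nu$ is compact.
\item The Kantorovich potentials are unique whenever both supports are compact, $\supp\mu$ is a countable union of rectifiably connected sets, and some optimal plan is non-degenerate.
\item For all $\mu$ and $\nu$ as in statement~3, the empirical measure $\mu_n$ of $n$ independent observations from $\mu$ is such that
\[
 \sqrt n\,\big(T_c(\mu_n,\nu)-\EE\,T_c(\mu_n,\nu)\big)
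\]
converges in law to a normal distribution, possibly of variance zero.
\end{enumerate}
If they hold, the limiting variance is $\Var_\mu f$ for any Kantorovich potential $f$.
\end{theorem}

We then specialize to $X=Y$ geodesic and $c=d^p$ with $p>1$. Here the requirements on the space become weaker as the support of $\mu$ becomes larger.
\begin{itemize}
\item \emph{Rectifiably connected support.} Being corner-free does not depend on $p$. It says that adjacent angles along a curve sum to at most a straight angle at almost every time. It holds in spaces with curvature bounded above or below and in $\mathrm{RCD}(\kappa,N)$ spaces with $N<\infty$ (Theorem~\ref{thm:curvature}), so the support may run entirely through singularities. It fails for non-smooth norms and in the Engel group.
\item \emph{Open support.} If $\mu$ is concentrated on a connected open subset of its support, uniqueness also holds on all complete sub-Riemannian manifolds, for every target at finite cost and without any condition on abnormal geodesics (Theorem~\ref{thm:open}).
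\item \emph{Full support.} If $X$ is compact and $\supp\mu=X$, no assumption on the local geometry is needed. It suffices that the fixed points of an optimal plan are null for the $p$-dimensional Hausdorff measure (Theorem~\ref{thm:full}). This is automatic when $p$ exceeds the Hausdorff dimension of $\supp\nu$, and it cannot be relaxed to finite measure.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:potentials} collects the properties of potentials that we use, and Section~\ref{sec:geodesic} treats geodesic spaces. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, which relies only on Section~\ref{sec:potentials}. Two auxiliary arguments are given in Appendix~\ref{app}.

\paragraph{Notation.}
We write $\mu f=\int f\dif\mu$ and $(f\oplus g)(x,y)=f(x)+g(y)$. The Lebesgue measure of $E\subset\RR$ is $|E|$. The Hausdorff measure $\HC^p$ is defined through the sums $\sum_i(\diam A_i)^p$, without a normalizing factor. A set is \emph{rectifiably connected} if any two of its points are joined by a Lipschitz curve inside the set. Geodesics are length minimizing and have unit speed. A space is \emph{proper} if its closed balls are compact. The \emph{slope} of $f$ at $x$ is $\lip f(x)=\limsup_{x'\to x}|f(x')-f(x)|/d(x,x')$.

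\section{Related work}\label{sec:related}

The classical route to dual uniqueness identifies the gradient of a potential almost everywhere in a connected open set. Versions of it appear in \citet[Remark~10.30]{villani}, \citet[Proposition~7.18]{santambrogio}, \citet{dbgsl}, \citet{shm}, and \citet[Appendix~B]{bgn}, where a non-differentiable counterexample is also given. The closest result to Theorem~\ref{thm:main} is due to \citet{ford}. He proves uniqueness for $C^1$ costs on Euclidean spaces when the source support is rectifiably connected and the target is bounded, and he gives a graph criterion for several pieces. Our Lemma~\ref{lem:curves} follows his argument of differentiating along a curve. In mechanism design, this argument is the envelope theorem \citep{ms}, and kinked valuations are a known cause of non-unique payments \citep{holmstrom,ce}.

The main new step in Theorem~\ref{thm:main} is the converse. It turns an arbitrary family of corners, with no monotonicity or continuity, into an optimal plan that has connected source support and several potentials. The passage between uniqueness and normality uses established tools, namely the Efron--Stein linearization of \citet{dbl} and the description of the limit as a Gaussian supremum by \citet{hkms}.

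In metric spaces, the relation between slopes of potentials and transport distances goes back to \citet{ags14}; see also \citet{ar}. Lemma~\ref{lem:slope} is a form of this relation that depends on the plan alone. That strict convexity turns slopes into unique gradients is a theme of \citet{gigli15}. \citet{hz} obtain quantitative stability of potentials for the squared distance by heat kernel methods, for sources on bounded open domains. The sub-Riemannian theory of \citet{fr} relies on regularity of the distance, which abnormal geodesics can destroy.

On the geometric side, first variation formulas along curves in $\mathrm{CAT}(\kappa)$ spaces are studied by \citet{dgps}, and the first case of Theorem~\ref{thm:curvature} is in the same spirit. Example~\ref{ex:engel} is related to the failure of Pansu differentiability of the Engel distance found by \citet{lps}. Theorem~\ref{thm:full} is inspired by weak KAM theory, where solutions are determined on the Aubry set and Sard-type estimates control their differences \citep{ffr}, and by the determination of functions from their slopes \citep{ds}.

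\section{Kantorovich potentials}\label{sec:potentials}

We use the conventions of \citet[Section~3]{shm}. A function $f\not\equiv-\infty$ is \emph{$c$-concave} if $f=g^c=\inf_{y}c(\cdot,y)-g(y)$ for some $g\colon Y\to\RR\cup\{-\infty\}$ with $g\not\equiv-\infty$. If $T_c(\mu,\nu)<\infty$, such a function is a Kantorovich potential when $f\oplus f^c=c$ on the support of an optimal plan. As recalled there, optimal plans and potentials exist, and the equality then holds on the support of every optimal plan.

\subsection{Calibration}

Fix a coupling $\pi$ and let $\Gamma=\supp\pi$. We call $y$ a \emph{partner} of $x$ if $(x,y)\in\Gamma$. The points that have a partner are dense in $\supp\mu$. If $\supp\nu$ is compact, every point of $\supp\mu$ has one.

\begin{definition}[Calibration]
A function $f\colon S\to\RR$ is \emph{calibrated} on $S\subset X$ if
\begin{equation}\label{eq:cal}
 f(x')-f(x)\le c(x',y)-c(x,y)
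\end{equation}
for all $x,x'\in S$ and all partners $y$ of $x$.
\end{definition}

Convex combinations of calibrated functions are calibrated. If $\pi$ is optimal, every Kantorovich potential is calibrated on the set of points that have a partner.

\begin{lemma}\label{lem:cal}
Let $f$ be calibrated on $S$.
\begin{enumerate}
\item If $S$ is relatively compact and each of its points has a partner in a compact set $K$, then $f$ is Lipschitz, with the constant that \textup{(L)} assigns to the closure of $S$ and $K$.
\item If $S=\supp\mu$ and $K=\supp\nu$ are compact, then $\pi$ is optimal and $f$ is the restriction of a Kantorovich potential.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:cal} by exchanging $x$ and $x'$. For the second, let $g(y)=\min_{x\in S}c(x,y)-f(x)$ on $K$ and $g=-\infty$ elsewhere. Then $f$ and $g$ are continuous on $S$ and $K$, and $f\oplus g\le c$ on $S\times K$, with equality on $\Gamma$ by \eqref{eq:cal}. Hence $\pi$ is optimal. We have $g^c\ge f$ on $S$, and testing with a partner gives $g^c\le f$ on $S$. Since $g^{cc}\ge g$, the function $g^c$ is a Kantorovich potential.
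\end{proof}

\subsection{Curves}

Two potentials can drift apart along a curve only where the cost has a corner.

\begin{lemma}\label{lem:curves}
Let $c$ be corner-free, $T_c(\mu,\nu)<\infty$, and $\pi$ optimal. Let $\gamma$ be a Lipschitz curve, each point of which has a partner in a fixed compact set. Then the difference of any two Kantorovich potentials is constant along $\gamma$.
\end{lemma}

\begin{proof}
For potentials $f_0$ and $f_1$, the functions $u_i=f_i\circ\gamma$ are Lipschitz by Lemma~\ref{lem:cal}. Suppose both are differentiable at $t\in(0,1)$, and let $y$ be a partner of $\gamma_t$. By \eqref{eq:cal},
\begin{align*}
 c(\gamma_s,y)-c(\gamma_t,y)&\ge\max_{i=0,1}\big(u_i(s)-u_i(t)\big)\\
 &=\frac{u_0'(t)+u_1'(t)}2\,(s-t)+\frac{|u_0'(t)-u_1'(t)|}2\,|s-t|+o(|s-t|).
\end{align*}
If $u_0'(t)\ne u_1'(t)$, this is a corner. Hence $u_0'=u_1'$ almost everywhere.
\end{proof}

\begin{example}[Euclidean costs]
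Let $X=\RR^N$. If every $c(\cdot,y)$ is differentiable or locally semiconcave, then $c(\gamma_{t+s},y)+c(\gamma_{t-s},y)-2c(\gamma_t,y)\le o(s)$ wherever $\gamma$ is differentiable, so $c$ is corner-free. A convex cost $\ell(x-y)$ on $\RR^N\times\RR^N$ is corner-free only if $\ell$ is differentiable. Otherwise some function $s\mapsto\ell(z+sw)$ has a corner at $0$, and the curve $\gamma_s=sw$ has a corner at every time $t$ toward $y=tw-z$.
\end{example}

\section{Uniqueness in geodesic spaces}\label{sec:geodesic}

In this section, $X=Y$ is a complete separable geodesic space and $c=d^p$. Condition (L) holds for all $p\ge1$.

\subsection{Rectifiably connected support}

Let $p>1$, let $\gamma$ be Lipschitz, and put $R=d(\gamma_t,y)$. Then
\[
 d(\gamma_s,y)^p=R^p+pR^{p-1}\big(d(\gamma_s,y)-R\big)+o(|s-t|).
\]
Hence $s\mapsto d(\gamma_s,y)^p$ has a corner at $t$ if and only if $y\ne\gamma_t$ and $s\mapsto d(\gamma_s,y)$ has one. Whether $d^p$ is corner-free thus does not depend on $p>1$, and we call the \emph{space} corner-free if it is. In particular, each statement of Theorem~\ref{thm:main} holds for all $p>1$ as soon as it holds for one.

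By \citet{kirchheim}, almost every $t$ admits a speed $v\ge0$ with
\begin{equation}\label{eq:speed}
 d(\gamma_s,\gamma_{s'})=v|s-s'|+o\big(|s-t|+|s'-t|\big).
\end{equation}
There is no corner at $t$ if $v=0$.

\begin{remark}[Adjacent angles]
Let $v>0$, and let $\alpha_\pm(s)$ be the comparison angle at $\gamma_t$ between $\gamma_{t\pm s}$ and $y\neq\gamma_t$. The law of cosines gives
\begin{equation}\label{eq:cosines}
 d(\gamma_{t\pm s},y)=d(\gamma_t,y)-vs\cos\alpha_\pm(s)+o(s)\qquad\text{as }s\downarrow0.
\end{equation}
A corner therefore occurs exactly when $\liminf\alpha_++\liminf\alpha_-$ exceeds a straight angle.
\end{remark}

\begin{theorem}[Corner-free spaces]\label{thm:curvature}
A complete separable geodesic space is corner-free in each of the following cases.
\begin{enumerate}
\item It has curvature locally bounded above in the sense of Alexandrov.
\item It has curvature locally bounded below in the sense of Alexandrov.
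\item It is an $\mathrm{RCD}(\kappa,N)$ space, $N<\infty$, for a measure of full support.
\end{enumerate}
A separable reflexive Banach space is corner-free if and only if its norm is G\^ateaux differentiable away from the origin.
\end{theorem}

\begin{proof}
In this proof, $\pi$ denotes the number. Suppose that $s\mapsto d(\gamma_s,y)$ satisfies \eqref{eq:corner} at $t$, and let $\sigma$ be a geodesic from $\gamma_t$ to $y\ne\gamma_t$. For $0\le u\le d(\gamma_t,y)$ and $|s-t|\le r$, the triangle inequality gives
\begin{equation}\label{eq:local}
 d(\gamma_s,\sigma_u)-u\ge d(\gamma_s,y)-d(\gamma_t,y)\ge a(s-t)+k|s-t|.
\end{equation}
It is therefore enough to exclude corners toward targets close to $\gamma_t$.

\emph{Case 1.} Cover $X$ by the interiors of countably many closed balls, each of which is, after rescaling, a $\mathrm{CAT}(1)$ space of diameter less than $\pi$. Fix one such ball $B$. The Euclidean cone over $B$ is $\mathrm{CAT}(0)$ \citep[Theorem~II.3.14]{bh}, and its metric $e$ satisfies $e^2=2-2\cos d\le d^2$ on the copy of $B$ at radius one. Reshetnyak's quadruple inequality in $\mathrm{CAT}(0)$ spaces \citep[Proposition~2.4]{sturm} states that
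\[
 e(x,y)^2+e(x',q)^2-e(x',y)^2-e(x,q)^2\le2\,e(x,x')\,e(y,q).
\]
Consequently, $\cos d(\cdot,y)-\cos d(\cdot,q)$ is $d(y,q)$-Lipschitz on $B$ for all $y,q\in B$.

Let $Q\subset B$ be countable and dense. At almost every $t$ with $\gamma_t$ in the interior of $B$, all the functions $s\mapsto\cos d(\gamma_s,q)$ with $q\in Q$ are differentiable. By the Lipschitz bound, their difference quotients at $t$ converge uniformly to those of $s\mapsto\cos d(\gamma_s,y)$ as $q\to y$. Hence $s\mapsto d(\gamma_s,y)$ is differentiable at $t$ for every $y\in B\setminus\{\gamma_t\}$, which excludes corners.

\emph{Case 2.} Let \eqref{eq:speed} hold with $v>0$. In a neighborhood of $\gamma_t$, and for some $\kappa$, the $\kappa$-comparison angles formed at $\gamma_t$ by any three points sum to at most $2\pi$ \citep{bgp}. Apply this to $\gamma_{t-s}$, $\gamma_{t+s}$ and a fixed nearby target $y$. By \eqref{eq:speed}, the angle between the first two tends to $\pi$. Thus $\alpha_++\alpha_-\le\pi+o(1)$, and so $\cos\alpha_++\cos\alpha_-\ge-o(1)$. Expansion \eqref{eq:cosines} is also valid for $\kappa$-comparison angles and gives
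\[
 d(\gamma_{t+s},y)+d(\gamma_{t-s},y)-2d(\gamma_t,y)\le o(s).
\]
At a corner, the left side would be at least $2ks$.

\emph{Case 3.} Suppose that \eqref{eq:speed} with $v>0$ and \eqref{eq:local} both hold. Along a sequence $r_n\downarrow0$, the pointed spaces $(X,d/r_n,\gamma_t)$, with normalized measures, converge in the pointed measured Gromov--Hausdorff sense to an $\mathrm{RCD}(0,N)$ space $(X_\infty,d_\infty,o)$ \citep{gms}. Along a subsequence, the curves $s\mapsto\gamma_{t+r_ns}$ converge to a line $\lambda$ of speed $v$ with $\lambda_0=o$, and the curves $u\mapsto\sigma_{r_nu}$ converge to a ray $\rho$ from $o$. Passing to the limit in \eqref{eq:local} gives
\[
 d_\infty(\lambda_1,\rho_u)+d_\infty(\lambda_{-1},\rho_u)\ge2u+2k\qquad\text{for all }u\ge0.
\]
By the splitting theorem of \citet{gigli13}, $X_\infty$ is a Euclidean product $\RR\times Z$ in which $\lambda$ runs along $\RR\times\{z\}$. Therefore
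\[
 d_\infty(\lambda_1,\rho_u)^2+d_\infty(\lambda_{-1},\rho_u)^2=2u^2+2v^2.
\]
Together, these relations give $(u+k)^2\le u^2+v^2$, which is false for large $u$.

\emph{Banach spaces.} Lipschitz curves in a reflexive space are differentiable almost everywhere. At such a time, $\|\gamma_s-y\|=\|\gamma_t-y+(s-t)\gamma_t'\|+o(|s-t|)$, which is differentiable at $s=t$ for all $y\ne\gamma_t$ if the norm is G\^ateaux differentiable. If it is not, some convex function $s\mapsto\|z+sw\|$ with $z\ne0$ has a corner at $0$. Then $\gamma_s=sw$ has a corner at every $t$ toward $tw-z$.
\end{proof}

Statements 3 and 4 of Theorem~\ref{thm:main} thus hold for $d^p$, $p>1$, on the space of phylogenetic trees, which is $\mathrm{CAT}(0)$ \citep{bhv}, and on the Wasserstein space $\PC_2(\RR^N)$, which has non-negative curvature \citep[Theorem~7.3.2]{ags08}. No densities or reference measures are involved. In contrast, a smooth structure with Euclidean norms on the admissible directions does not prevent corners.

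\begin{example}[The Engel group]\label{ex:engel}
Equip $\RR^4$ with the sub-Riemannian distance for which $\partial_1$ and $\partial_2+x_1\partial_3+x_1^2\partial_4$ are orthonormal. Let $\gamma_s=(s,0,0,0)$ and $y_t=(t,1,t,t^2)$. Following the second field shows $d(\gamma_t,y_t)=1$.

Now let $s\ne t$, and take a horizontal unit speed path of length $\ell$ from $\gamma_s$ to $y_t$. Put $\xi=x_1-t$ and $m=\max|\xi|\ge|s-t|$. The endpoint conditions give $\int\dot x_2=1$ and $\int\xi^2\dot x_2=t^2-2t^2+t^2=0$. Since $\xi$ is $1$-Lipschitz and ends at $0$, and since $\dot x_2\le1$,
\[
 \frac{m^3}3\le\int_0^\ell\xi^2=\int_0^\ell\xi^2(1-\dot x_2)\le m^2(\ell-1).
\]
Hence $d(\gamma_s,y_t)\ge1+|s-t|/3$, and there is a corner at every time. By Lemma~\ref{lem:cal}, every $(p/3)$-Lipschitz function of $s$ is the restriction of a Kantorovich potential between the images of the uniform law on $[0,1]$ under $s\mapsto\gamma_s$ and $s\mapsto y_s$.
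\end{example}

\subsection{Open support}

If the support has interior points, we can follow the transport geodesics for a short time without leaving it. This determines the slope of the potentials in any proper geodesic space. We first record interior regularity, which is due to \citet{shm}. A short proof of the form we need is in the appendix.

\begin{lemma}[Interior regularity]\label{lem:interior}
Let $X$ be proper, $p>1$, $T_c(\mu,\nu)<\infty$, and $\pi$ optimal. Every interior point of $\supp\mu$ is the center of an open ball all of whose points have partners, and all these partners lie in one compact set.
\end{lemma}

\begin{lemma}[Common descent]\label{lem:slope}
Let $p\ge1$. Suppose that all points of $S\subset X$ have partners and that all these partners lie in one compact set. Let $D(x)$ be the largest distance from $x\in S$ to one of its partners. If $f$ is calibrated on $S$, then, with $0^0=1$,
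\begin{equation}\label{eq:slope}
 |f(x')-f(x)|\le\big(pD(x)^{p-1}+o(1)\big)\,d(x,x')\qquad\text{as }x'\to x\text{ in }S.
\end{equation}
If $D(x)>0$ and $\sigma$ is a geodesic from $x$ to a farthest partner that has an initial segment in $S$, then
\begin{equation}\label{eq:descent}
 f(\sigma_u)=f(x)-pD(x)^{p-1}u+o(u)\qquad\text{as }u\downarrow0.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Gamma$ is closed and the partners lie in a compact set, the largest distance is attained and $D$ is upper semicontinuous on $S$. With $\delta=d(x,x')$, applying \eqref{eq:cal} at $x$ and at $x'$ gives
\[
 |f(x')-f(x)|\le p\big(\max\{D(x),D(x')\}+\delta\big)^{p-1}\delta.
\]
This proves \eqref{eq:slope} and hence the lower bound in \eqref{eq:descent}. The upper bound follows from \eqref{eq:cal}, which yields $f(\sigma_u)-f(x)\le(D(x)-u)^p-D(x)^p$.
\end{proof}

The direction and the rate in \eqref{eq:descent} depend on the plan but not on $f$. To recover a potential from this information, we use the following property.

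\begin{definition}[Hilbertian slopes]
The space $X$ has \emph{Hilbertian slopes} if it carries a Radon measure $\mathfrak m$ such that the following holds for all Lipschitz functions $f$ and $g$.
\begin{enumerate}
\item $\lip(f+g)^2+\lip(f-g)^2=2(\lip f)^2+2(\lip g)^2$ holds $\mathfrak m$-almost everywhere.
\item If $\lip f=0$ holds $\mathfrak m$-almost everywhere on an open set, then $f$ is locally constant there.
\end{enumerate}
\end{definition}

If $\mathfrak m$ has full support, is locally doubling, and satisfies a local Poincar\'e inequality, then the second condition holds, and the slope of a Lipschitz function is its minimal weak upper gradient \citep[Theorem~6.1]{cheeger}. The first condition then follows from infinitesimal Hilbertianity \citep{gigli15}. This applies to every smooth bracket-generating sub-Riemannian manifold. Indeed, a smooth volume is locally doubling \citep{nsw} and satisfies a local Poincar\'e inequality \citep{jerison}, and the minimal upper gradient is the Euclidean length of the horizontal gradient \citep[Section~11]{hk}.

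\begin{theorem}[Uniqueness, open support]\label{thm:open}
Let $X$ be a proper geodesic space that is corner-free or has Hilbertian slopes, for instance a complete sub-Riemannian manifold. Let $c=d^p$ with $p>1$ and $T_c(\mu,\nu)<\infty$. If $\mu(U)=1$ for a connected set $U\subset\supp\mu$ that is open in $X$, then the Kantorovich potentials are unique.
\end{theorem}

\begin{proof}
Let $f_0$ and $f_1$ be potentials. It suffices to show that $f_1-f_0$ is locally constant on $U$. Let $S$ be a ball around $x\in U$ as in Lemma~\ref{lem:interior}. If $X$ is corner-free, apply Lemma~\ref{lem:curves} to the geodesics from $x$ to the points of $S$.

Suppose instead that $X$ has Hilbertian slopes. The functions $f_0$ and $f_1$ are Lipschitz on $S$, so their restrictions have Lipschitz extensions to $X$. Both, as well as their average, are calibrated on $S$. Lemma~\ref{lem:slope} gives
\[
 \lip f_0=\lip f_1=\tfrac12\lip(f_0+f_1)=pD^{p-1}\qquad\text{on }S.
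\]
The parallelogram identity forces $\lip(f_1-f_0)=0$ almost everywhere on $S$, and the claim follows.
\end{proof}

In view of Example~\ref{ex:engel}, uniqueness on connected open supports does not imply uniqueness on rectifiably connected ones.

\subsection{Full support}

An open support does not help against corners that fill the space. Let $\ell=\|\cdot\|^p$ for a norm on $\RR^N$ that is not differentiable at some $z\ne0$, and let $\nu$ be the translate of $\mu$ by $-z$. Then $x\mapsto\langle a,x\rangle$ is a potential for every subgradient $a$ of $\ell$ at $z$. In this example, repeated descent either leaves the support or escapes to infinity. When neither is possible, only the \emph{fixed points} of the plan,
\[
 F_\pi=\{x\in X\mid(x,x)\in\supp\pi\}\subset\supp\nu,
\]
can obstruct uniqueness.

\begin{theorem}[Uniqueness, full support]\label{thm:full}
Let $X$ be any proper geodesic space, $c=d^p$ with $p\ge1$, $T_c(\mu,\nu)<\infty$, and $\pi$ optimal. Assume that $\supp\nu$ is compact and that $S=\supp\mu$ contains a geodesic from each of its points to each point of $\supp\nu$, as is the case if $S=X$. Then the difference $h$ of any two Kantorovich potentials satisfies
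\[
 h(S)=h(F_\pi)\qquad\text{and}\qquad\sup_Sh-\inf_Sh\le2\,\HC^p(F_\pi).
\]
In particular, the potentials are unique if $\HC^p(F_\pi)=0$.
\end{theorem}

\begin{proof}
Write $h=f_1-f_0$. All points of $S$ have partners in the compact set $\supp\nu$, so both potentials are continuous on $S$ by Lemma~\ref{lem:cal}. Fix $z\in S$. If $y$ is a partner of $x\in S$, then \eqref{eq:cal} gives
\[
 f_0(x)\ge f_0(z)+d(x,y)^p-d(z,y)^p.
\]
Thus $f_0$ has compact sublevel sets in $S$. For every $M>0$, the function
\[
 \Psi_M=f_0+M\,|h-h(z)|
\]
therefore attains its minimum over $S$ at some point $x_M$.

Suppose that $D(x_M)>0$. Choose a geodesic $\sigma$ in $S$ from $x_M$ to a farthest partner. Expansion \eqref{eq:descent} holds for both $f_0$ and $f_1$, so $h(\sigma_u)=h(x_M)+o(u)$. Hence
\[
 \Psi_M(\sigma_u)=\Psi_M(x_M)-pD(x_M)^{p-1}u+o(u),
\]
which contradicts minimality. It follows that $D(x_M)=0$, and so $x_M\in F_\pi$. Comparing $\Psi_M(x_M)$ with $\Psi_M(z)$ gives
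\[
 |h(x_M)-h(z)|\le\frac{f_0(z)-\min_Sf_0}{M}.
\]
As $F_\pi$ is compact, letting $M\to\infty$ shows $h(z)\in h(F_\pi)$. This proves $h(S)=h(F_\pi)$.

Each fixed point is its own partner. For $x,x'\in F_\pi$, inequality \eqref{eq:cal} thus yields $|f_i(x)-f_i(x')|\le d(x,x')^p$, and
\begin{equation}\label{eq:flat}
 |h(x)-h(x')|\le2\,d(x,x')^p.
\end{equation}
Covering $F_\pi$ gives $|h(F_\pi)|\le2\HC^p(F_\pi)$. Since $S$ is connected, $h(S)$ is an interval, and the bound follows.
\end{proof}

In normed spaces, the critical exponent can be included. The proof is in the appendix.

\begin{corollary}[Arbitrary norms]\label{cor:norms}
Let $c(x,y)=\|x-y\|^p$ for any norm on $\RR^N$, where $p\ge N\ge2$, and let $T_c(\mu,\nu)<\infty$. If $\supp\mu$ is convex and $\supp\nu$ is a compact subset of it, the Kantorovich potentials are unique.
\end{corollary}

This covers, for example, the squared $\ell_1$ and $\ell_\infty$ distances on a square, with any fully supported source and any target. In general geodesic spaces, the critical case fails.

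\begin{example}[Sharpness]\label{ex:sharp}
Fix $p\ge1$ and let $X=[0,1]^2$, with points $(t,r)$. We use a metric of Grushin type. Assign to a vertical segment its Euclidean length, and to a horizontal segment at height $r>0$ its Euclidean length times $r^{1-p}$. Let $d$ be the infimum of the total length over finite chains of such segments. All weights are at least one, and one may cross at height $\max\{r,r',|t-t'|^{1/p}\}$. Hence
\[
 |r-r'|+|t-t'|\le d\big((t,r),(t',r')\big)\le|r-r'|+3|t-t'|^{1/p}.
\]
So $(X,d)$ is a compact length space and thus geodesic.

Let $\mu$ be Lebesgue measure, and let $\pi$ be induced by the map $(t,r)\mapsto(t,0)$, which moves $(t,r)$ by the distance $r$. A chain from $(t',r')$ to $(t,0)$ with maximal height $\rho>0$ has length at least $\rho+|t-t'|\rho^{1-p}$. Since $\rho\ge r'$, Bernoulli's inequality gives
\[
 d\big((t',r'),(t,0)\big)^p\ge(r')^p+|t-t'|.
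\]
Therefore $f(t,r)=r^p+w(t)$ is calibrated on $X$ for every $1$-Lipschitz function $w$. By Lemma~\ref{lem:cal}, $\pi$ is optimal and the potentials are not unique. Here $\supp\mu=X$, and $F_\pi=[0,1]\times\{0\}$ satisfies $\HC^p(F_\pi)\le3^p$.
\end{example}

We do not know whether the restriction $p\ge N$ in Corollary~\ref{cor:norms} is optimal. Also, unlike the criterion of Theorem~\ref{thm:main}, the hypotheses on the space in Theorem~\ref{thm:open} are only shown to be sufficient.

\section{Proof of the main result}\label{sec:proof}

We show that statement 1 of Theorem~\ref{thm:main} implies 3, that 2 implies 1, that 3 implies 4, and that 4 implies 2.

\begin{proof}[Proof that 1 implies 3]
Let $\pi$ be a non-degenerate optimal plan with support $\Gamma$, let $f_0$ and $f_1$ be potentials, and put $h=f_1-f_0$. By Lemma~\ref{lem:cal}, $h$ is continuous on $S=\supp\mu$. By Lemma~\ref{lem:curves}, it is constant on each rectifiably connected subset of $S$, so $h(S)$ is countable.

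If $h$ is not constant, choose $\theta\notin h(S)$ strictly between two of its values. The sets $A=S\cap\{h>\theta\}$ and $A'=S\cap\{h<\theta\}$ partition $S$. They are non-empty, compact and relatively open, so $0<\mu(A)<1$. Let $B$ and $B'$ be the sets of partners of points of $A$ and $A'$. These sets are compact and cover $\supp\nu$. They are also disjoint, because
\[
 f_0^c(y)-f_1^c(y)=h(x)\qquad\text{for }(x,y)\in\Gamma.
\]
Hence $B$ is relatively closed and open, and $\Gamma\subset(A\times B)\cup(A'\times B')$. This gives \eqref{eq:degenerate}, a contradiction.
\end{proof}

For the converse, we start from a non-null set of corners. This set may be totally disconnected, and its gaps have to be filled to obtain a connected support. A point in a gap need not prefer the target belonging to either endpoint of the gap. We therefore perturb the potential by a function that is constant on a suitable enlargement of every gap.

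\begin{proof}[Proof that 2 implies 1]
Suppose that a Lipschitz curve $\gamma$ violates Definition~\ref{def:corner}.

\emph{Step 1: uniform corners.} The constants in \eqref{eq:corner} can be taken to be rational. Thus there are $a\in\RR$ and $k,r>0$ for which the closed set
\[
 C=\big\{(t,y)\in[r,1-r]\times Y\ \big|\ s\mapsto c(\gamma_s,y)\text{ satisfies \eqref{eq:corner}}\big\}
\]
has a non-null projection onto the first coordinate. This projection is analytic and hence Lebesgue measurable. By the Jankov--von Neumann theorem \citep[Theorem~18.1]{kechris}, it carries a Lebesgue measurable map $t\mapsto y_t$ with $(t,y_t)\in C$. By Lusin's theorem, this map is continuous on a compact set $E$ with $|E|>0$.

For $s\in[0,1]$ and $t\in E$, set
\[
 b(s,t)=c(\gamma_s,y_t)-c(\gamma_t,y_t)-a(s-t).
\]
The set $\{y_t\mid t\in E\}$ is compact, so (L) provides $L\ge k$ with
\begin{equation}\label{eq:twosided}
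 k|s-t|\le b(s,t)\le L|s-t|\qquad\text{for }t\in E,\ |s-t|\le r.
\end{equation}
Put $M=2L/k$. By Lebesgue's density theorem, there is a closed interval $J\subset[0,1]$ of length at most $r$ such that
\begin{equation}\label{eq:dense}
 (M+1)\,|J\setminus E|<|J|.
\end{equation}
Replace $E$ by $E\cap J$, and then $J$ by the convex hull of this set. This preserves \eqref{eq:dense}. The endpoints of $J$ now belong to $E$, and \eqref{eq:twosided} holds on $J\times E$.

\emph{Step 2: the perturbation.} Let $\delta(s)=\dist(s,E)$, and define
\[
 O=\bigcup_{s\in J\setminus E}\big(s-M\delta(s),\,s+M\delta(s)\big),
 \qquad
 w(s)=\big|[\min J,s]\setminus O\big|\quad\text{for }s\in J.
\]
On a component $G$ of $J\setminus E$ we have $\delta\le|G|/2$. The points of $G$ therefore contribute a set of measure at most $(M+1)|G|$ to $O$. By \eqref{eq:dense}, $|O|<|J|$. Thus $w$ is non-constant and $1$-Lipschitz, and
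\begin{equation}\label{eq:w}
 w(t)=w(s)\qquad\text{for all }s,t\in J\text{ with }|t-s|\le M\delta(s).
\end{equation}

\emph{Step 3: two functions with the same minimizers.} For $i\in\{0,1\}$ and $x\in X$, define
\begin{equation}\label{eq:fi}
 f_i(x)=\min_{t\in E}\Big(c(x,y_t)-c(\gamma_t,y_t)+at+\tfrac{ik}2\,w(t)\Big).
\end{equation}
These functions are continuous, and for $s\in J$,
\begin{equation}\label{eq:oncurve}
 f_i(\gamma_s)=as+\tfrac{ik}2\,w(s)+\min_{t\in E}\Big(b(s,t)+\tfrac{ik}2\big(w(t)-w(s)\big)\Big).
\end{equation}
At a point $t\in E$ nearest to $s$, the expression under the minimum is at most $L\delta(s)$, by \eqref{eq:twosided} and \eqref{eq:w}. If $|t-s|>M\delta(s)$, it is at least $\frac k2|t-s|>L\delta(s)$. All minimizers therefore satisfy $|t-s|\le M\delta(s)$. On this range the expression equals $b(s,t)$ for both values of $i$. So the two minima in \eqref{eq:oncurve} have the same value and the same minimizers, and
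\begin{equation}\label{eq:difference}
 f_1(\gamma_s)-f_0(\gamma_s)=\tfrac k2\,w(s)\qquad\text{for }s\in J.
\end{equation}

\emph{Step 4: the transport problem.} Let $\Lambda\subset J\times E$ be the compact set of pairs $(s,t)$ for which $t$ minimizes $b(s,\cdot)$. The smallest minimizer $\tau(s)$ is lower semicontinuous in $s$ and hence Borel. Let $\pi$ be the image of the uniform law on $J$ under $s\mapsto(\gamma_s,y_{\tau(s)})$, and let $\mu$ and $\nu$ be its marginals. Then $\supp\mu=\gamma(J)$, the support of $\nu$ is compact, and
\[
 \supp\pi\subset\{(\gamma_s,y_t)\mid(s,t)\in\Lambda\}.
\]
For $(s,t)\in\Lambda$, the index $t$ attains the minimum in \eqref{eq:fi} at $x=\gamma_s$ for both values of $i$. Hence
\[
 f_i(x')-f_i(\gamma_s)\le c(x',y_t)-c(\gamma_s,y_t)\qquad\text{for all }x'\in X.
\]
Both functions are thus calibrated on $\supp\mu$. By Lemma~\ref{lem:cal}, they agree there with Kantorovich potentials. Their difference is continuous and, by \eqref{eq:difference}, not constant on $\supp\mu$. So statement~2 fails.
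\end{proof}

For the remaining implications, let $S=\supp\mu$ and $\supp\nu$ be compact, and let $L$ be the corresponding constant in (L). Let $\FC$ be the set of $L$-Lipschitz functions on $S$ that vanish at a fixed point of $S$. It is convex and compact in the uniform norm. For $\alpha\in\PC(S)$, Kantorovich duality reads
\begin{equation}\label{eq:semidual}
 T_c(\alpha,\nu)=\max_{f\in\FC}\ \alpha f+\Phi(f),\qquad
 \Phi(f)=\int\min_{x\in S}\big(c(x,y)-f(x)\big)\dif\nu(y),
\end{equation}
where $\Phi$ is concave and continuous. Let $\FC(\alpha)$ be the convex set of maximizers. Integrating against an optimal plan shows that $f\in\FC$ belongs to $\FC(\mu)$ exactly when it is calibrated on $S$. By Lemma~\ref{lem:cal}, the potentials are therefore unique if and only if $\FC(\mu)$ is a single point.

\begin{proof}[Proof that 3 implies 4]
We follow \citet{dbl}. Let $\FC(\mu)=\{f\}$, and put
\[
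 \varepsilon(\alpha)=\max_{g\in\FC(\alpha)}\|g-f\|_\infty,\qquad R(\alpha)=T_c(\alpha,\nu)-\alpha f.
\]
The objective in \eqref{eq:semidual} is jointly continuous in $(\alpha,f)$ and $\FC$ is compact. Hence $\varepsilon$ is bounded and upper semicontinuous for weak convergence, and $\varepsilon(\mu_n)\to0$ almost surely.

Let $\mu_n'$ arise from $\mu_n$ by resampling one observation. For $g\in\FC(\mu_n)$,
\[
 R(\mu_n)-R(\mu_n')\le(\mu_n-\mu_n')(g-f)\le\frac{2\varepsilon(\mu_n)}n.
\]
The Efron--Stein inequality gives
\[
 n\Var R(\mu_n)\le n^2\,\EE\big(R(\mu_n)-R(\mu_n')\big)_+^2\le4\,\EE\,\varepsilon(\mu_n)^2\to0.
\]
The centered cost in statement~4 thus has the same limit as $\sqrt n(\mu_n-\mu)f$, which is normal with variance $\Var_\mu f$.
\end{proof}

\begin{proof}[Proof that 4 implies 2]
Let $S$ be the image of a Lipschitz curve, so that statement~4 applies. Composition with the curve embeds $\FC$ isometrically into a bounded class of uniformly Lipschitz functions on $[0,1]$. The logarithm of its uniform $\eta$-covering number is therefore $O(1/\eta)$, and $\FC$ is a Donsker class \citep[Sections~2.5 and~2.7]{vw}. Thus $G_n=\sqrt n(\mu_n-\mu)$ converges in law in $C(\FC)$ to a centered Gaussian process $G$ with $\Var G(f)=\Var_\mu f$.

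The gap $\Delta(f)=T_c(\mu,\nu)-\mu f-\Phi(f)$ is continuous and non-negative, and it vanishes exactly on $\FC(\mu)$. By compactness, $\max_\FC(\psi_n-\sqrt n\,\Delta)\to\max_{\FC(\mu)}\psi$ whenever $\psi_n\to\psi$ in $C(\FC)$. As in \citet{hkms}, the extended continuous mapping theorem yields
\[
 \sqrt n\,\big(T_c(\mu_n,\nu)-T_c(\mu,\nu)\big)=\max_\FC\big(G_n-\sqrt n\,\Delta\big)\longrightarrow Z=\max_{f\in\FC(\mu)}G(f)
\]
in law. This sequence differs from the one in statement~4 by constants. As both converge in law, the constants converge, and $Z$ is normal.

For each $f\in\FC(\mu)$ we have $Z\ge G(f)$. Comparing the upper tails of these normal variables gives $\Var Z\ge\Var_\mu f$, and comparing the lower tails gives the reverse inequality. So $\Var_\mu$ is constant on the convex set $\FC(\mu)$. For $f_0,f_1\in\FC(\mu)$, it follows that
\[
 \Var_\mu(f_1-f_0)=2\Var_\mu f_0+2\Var_\mu f_1-4\Var_\mu\frac{f_0+f_1}2=0.
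\]
The potentials are therefore unique.
\end{proof}

\appendix
\section{Auxiliary results and omitted proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:interior}]
Let the ball of radius $3\rho$ around $x$ lie in $\supp\mu$. Suppose that there are $(x_n,y_n)\in\Gamma$ with $x_n\to x$ and $r_n=d(x_n,y_n)\to\infty$. Let $z_n$ be the point at distance $2\rho$ from $x_n$ on a geodesic to $y_n$. By properness, we may assume that $z_n\to z$, and then $z\in\supp\mu$. Choose $(x',y')\in\Gamma$ with $d(x',z)<\rho$. For large $n$ we have $d(x',y_n)\le r_n-\rho$. Adding the inequalities \eqref{eq:cal} for a potential at $(x_n,y_n)$ and at $(x',y')$ gives
\[
 r_n^p+d(x',y')^p\le(r_n-\rho)^p+d(x_n,y')^p.
\]
This is impossible, since $r_n^p-(r_n-\rho)^p\to\infty$ for $p>1$.

Hence the partners of the points of a small open ball around $x$ form a bounded set, which has compact closure. Points with partners are dense in this ball and $\Gamma$ is closed, so every point of the ball has a partner.
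\end{proof}

The critical case of Corollary~\ref{cor:norms} uses a density argument familiar from proofs of the Morse--Sard theorem.

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
The set $F=F_\pi$ is compact, so $\HC^N(F)<\infty$. For $p>N$, Theorem~\ref{thm:full} applies directly. Let $p=N$. By the same theorem, $h(F)=h(\supp\mu)$ is an interval, and it suffices to show that it is null.

The points of $F$ that are not Lebesgue density points form an $\HC^N$-null set, whose image is null by \eqref{eq:flat}. Fix an integer $k\ge1$. If $x$ is a density point and $x'\in F$ is close enough to $x$, then each point $x+j(x'-x)/k$ with $0<j<k$ lies within $\|x'-x\|/k$ of $F$. So $x$ and $x'$ are joined in $F$ by $k$ steps of length at most $3\|x'-x\|/k$. By \eqref{eq:flat},
\begin{equation}\label{eq:chain}
 |h(x)-h(x')|\le2\cdot3^Nk^{1-N}\|x-x'\|^N.
\end{equation}
Let $F_m$ be the set of $x\in F$ for which \eqref{eq:chain} holds for all $x'\in F$ with $\|x-x'\|<1/m$. Covering $F_m$ by sets of diameter less than $1/m$ shows that $h(F_m)$ has outer measure at most $2\cdot3^Nk^{1-N}\HC^N(F)$. The sets $F_m$ increase and their union contains all density points of $F$, so the same bound holds for $h(F)$. Since $N\ge2$, letting $k\to\infty$ completes the proof.
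\end{proof}

\end{document}
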